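# On the Limits of Accelerated AdaGrad(Norm) on $\mathbb R^d$: Exponential Constants and a Barrier for Gradient-Norm Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard accelerated version of AdaGrad divides its steps by the root of a weighted sum of squared gradient norms. On unconstrained smooth convex problems, it is known to converge at the rate $O(1/T^2)$ on each fixed function, but the best bound that is uniform over the class is $O(1/T)$. We close this gap. If $R$ is the initial distance to a minimizer and $\eta$ is the stepsize parameter, the worst-case error is $\min\{1/T,\ e^{\Theta(R^2/\eta^2)}/T^2\}$, up to factors polynomial in $R$. The method is therefore no faster than gradient descent for exponentially many iterations. We then show that no other monotone stepsize rule based on gradient norms can repair this while remaining adaptive. If such a rule adapts to noise or to nonsmoothness up to logarithmic factors, it has error $\widetilde\Omega(1/T)$ on a noiseless smooth convex problem with polylogarithmic smoothness constant and initial distance. Both lower bounds come from one construction of a smooth convex function on which momentum keeps the gradient rotating at an almost constant norm.

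## 1 Introduction

AdaGrad (Duchi et al., 2011) and its scalar form AdaGradNorm choose stepsizes from the magnitudes of the observed gradients. One formula then serves for smooth, nonsmooth and noisy problems. Levy et al. (2018) showed that the same principle is compatible with acceleration, provided that the stepsize is scaled by a known bound on the distance to a minimizer.

Such a bound is rarely available on $\mathbb R^d$. Liu et al. (2023) studied what can be guaranteed without it, and insisted on constants that hold for the whole function class. For AdaGradNorm they obtained a noise-adaptive rate with polynomial constants. For acceleration, their results leave an unexplained tradeoff. Replacing the square root in the stepsize by a smaller power gives $O(1/T^2)$ with a polynomial constant. A scale-invariant variant gives $O(1/T^2)$ with an exponential constant. For the standard square-root rule, they prove $O(1/T^2)$ on each fixed function but only $O(1/T)$ uniformly, and leave a uniform bound on the accumulator open. None of these accelerated guarantees allows noise.

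This raises two questions. How fast is the standard method in the worst case? And does some rule based on gradient norms combine acceleration, adaptivity and polynomial constants?

### 1.1 Our Contribution

First, we determine the worst-case rate of the standard method. It has a uniform $O(1/T^2)$ rate (Theorem 3.1), but the best constant is $\exp(\Theta(R^2/\eta^2))$. Until time $\exp(cR^2/\eta^2)$, its error on $L$-smooth convex functions can be $\Omega(LR^2/T)$ (Theorem 3.2). Thus underestimating the distance by a factor of order $\sqrt{\log T}$ removes the whole benefit of momentum. The lower bound also covers the scale-invariant variant of Liu et al. (2023) and AcceleGrad.

Second, we answer the other question negatively for every monotone rule in this accelerated scheme, however it depends on the gradient norms (Theorem 4.1). A rule that adapts to noise or nonsmoothness up to $T^{o(1)}$ factors admits no bound $\mathrm{poly}(L,R)/T^{p}$ with $p>1$, even when the gradients are exact.

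Finally, we check that the obstruction comes from the use of norms. The same scheme avoids it if the accumulator collects differences of gradients (Theorem 5.1).

### 1.2 Related Work

**Adaptive accelerated methods.** Levy et al. (2018), Kavis et al. (2019), Joulani et al. (2020) and Ene et al. (2021) obtain adaptive acceleration using a diameter bound. For unconstrained problems, explicit accelerated rates are known for methods that estimate local curvature (Li & Lan, 2023; Ji & Lan, 2026) or combine gradient differences with the distance travelled (Kreisler et al., 2024). These methods use more than gradient norms, and our barrier gives a reason to do so. Without acceleration, norms suffice (Liu et al., 2023; Attia & Koren, 2023).

**Lower bounds for AdaGrad.** Preobrazhenskaia et al. (2026) and Ou & Wang (2026) prove lower bounds for non-accelerated AdaGrad on nonsmooth and stochastic problems. Closest in spirit are Bojovic et al. (2026a,b). They show that AdaGrad fails to adapt to smoothness for composite objectives, where the gradient of the smooth part need not vanish at the solution, and they propose accumulating differences. Our examples are smooth and unconstrained, which is the setting in which norms were expected to work.

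**Techniques.** We build the hard function with the interpolation theorem of Taylor et al. (2017). The construction was suggested by the fact that bounded self-contracted curves can be arbitrarily long in high dimension (Daniilidis et al., 2015). Our test problems use new orthogonal directions at each step, as in Nemirovski & Yudin (1983). Drori & Shamir (2020) used such directions to make adaptive stepsizes deterministic.

## 2 Preliminaries

We minimize a convex $F:\mathbb R^d\to\mathbb R$ with a minimizer $x^*$ satisfying $\|x_1-x^*\|\le R$, and write $F^*=F(x^*)$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Worst cases are taken over all dimensions. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants.

The Huber function $\phi_\varepsilon(z)$ equals $z^2/2$ for $|z|\le\varepsilon$ and $\varepsilon|z|-\varepsilon^2/2$ otherwise. It is convex and $1$-smooth, and $\phi_\varepsilon(z)\ge\varepsilon|z|/2$ for $|z|\ge\varepsilon$.

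We study the scheme of Auslender & Teboulle (2006), with any fixed weights $1/t\le a_t\le\min\{1,4/t\}$.

> **Algorithm 1: Accelerated scheme**
>
> Initialize: $x_1=w_1$
>
> for $t=1$ to $T$
>
> $\quad v_t=(1-a_t)w_t+a_tx_t$; receive the gradient $g_t$ at $v_t$
>
> $\quad x_{t+1}=x_t-\alpha_tg_t$
>
> $\quad w_{t+1}=(1-a_t)w_t+a_tx_{t+1}$

> **Algorithm 2: AdaGradNorm-Acc**
>
> Given $\eta,b_0>0$ and $\delta\in[2/3,1]$, run Algorithm 1 with
> $$a_t=\frac2{t+1},\qquad b_t^2=b_0^2+\sum_{i=1}^t\frac{i^2}{4}\|g_i\|^2,\qquad \alpha_t=\frac{\eta t}{2b_t^{\delta}b_{t-1}^{1-\delta}}.$$

The standard method is $\delta=1$. The case $\delta<1$ is Algorithm 6 of Liu et al. (2023). For a general stepsize rule we use the following assumptions, where $h\ge2$.

**1. Norm-based rule**: $\alpha_t>0$ is a deterministic function of $\|g_1\|,\dots,\|g_t\|$.

**2. Monotonicity**: on every input, $\alpha_t/t$ is nonincreasing and at most $h$.

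**3. Adaptivity to nonsmoothness**: for every $\sigma\in(0,1]$, every convex $\sigma$-Lipschitz $F$ with $R=1$, and every choice of subgradients,
$$F(w_{t+1})-F^*\le h\left(\frac1{t^2}+\frac{\sigma}{\sqrt t}\right).\tag{1}$$

**3'. Adaptivity to noise**: (1) holds in expectation for every $\sigma\in(0,1]$ and every convex $1$-smooth $F$ with $R=1$, whenever $g_t=\nabla F(v_t)+\xi_t$ with independent symmetric $\xi_t$ satisfying $\|\xi_t\|\le\sigma$.

Assumption 1 imposes no formula, continuity or scale invariance. Assumption 2 says that the accumulator starts at a positive value and never decreases. Assumptions 3 and 3' ask for the usual rates only on problems at unit distance. In Assumption 3', the $\xi_t$ need not be identically distributed.

## 3 Worst-case rate of AdaGradNorm-Acc for convex and smooth minimization on $\mathbb R^d$

### 3.1 Upper bound

The upper bound combines two estimates of Liu et al. (2023). One controls the sum of the relative increments of $b_t$, and the other excludes large single increments.

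**Theorem 3.1.** *Let $F$ be convex and $L$-smooth, and put $D=\frac{R^2}{2\eta}+\frac{\eta^2L}{b_0}$. Algorithm 2 with $\delta=1$ satisfies*
$$F(w_{T+1})-F^*\le\frac{4D(b_0+12LD)}{T^2}\,\min\left\{T,\ \exp\left(\frac{R^2}{\eta^2}+\frac{2\eta L}{b_0}\right)\right\}.$$

*Proof.* Let $\chi_t=1-b_{t-1}^2/b_t^2=\|x_{t+1}-x_t\|^2/\eta^2$. Lemma C.1 of Liu et al. (2023) gives, for every $T$,
$$\frac{T(T+1)}{4b_T}\big(F(w_{T+1})-F^*\big)\le\frac{R^2}{2\eta}+\sum_{t=1}^T\left(\frac L{2b_t}-\frac1{2\eta}\right)\eta^2\chi_t.$$
Since $\chi_t/b_t\le2(1/b_{t-1}-1/b_t)$, we get
$$\frac{T(T+1)}{4b_T}\big(F(w_{T+1})-F^*\big)+\frac\eta2\sum_{t=1}^T\chi_t\le D.\tag{2}$$
As in their Theorem C.3, smoothness gives $\|g_t\|^2\le2L^2\|v_t-w_{t+1}\|^2+4L(F(w_{t+1})-F^*)$. With $\|v_t-w_{t+1}\|\le a_t\eta$ and (2), this yields $b_t^2-b_{t-1}^2\le2\eta^2L^2+4LDb_t$. Dividing by $b_t$ shows that $b_t-b_{t-1}\le6LD$. In particular $b_T\le b_0+6LDT$.

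The first $b_t$ that is at least $6LD$, if there is one, is at most $b_0+12LD$. At each later step $b_t\le2b_{t-1}$, so $\chi_t\le3/4$ and $\log(b_t/b_{t-1})=-\frac12\log(1-\chi_t)\le\chi_t$. By (2), $b_T\le(b_0+12LD)e^{2D/\eta}$. Substituting both bounds on $b_T$ into (2) finishes the proof. ∎

### 3.2 Lower bound

Both branches of the minimum in Theorem 3.1 are necessary.

**Theorem 3.2.** *Let $\delta\in[2/3,1]$ and $\eta L\ge Cb_0$. There is $R_0=R_0(L,\eta,b_0)$ such that, for every $R\ge R_0$ and $T\ge R^2/\eta^2$, some convex $L$-smooth $F$ with $\|x_1-x^*\|\le R$ has the following property. Every point $\bar x$ in the convex hull of the iterates $x_1,\dots,x_{T+1}$ of Algorithm 2 satisfies*
$$F(\bar x)-F^*\ge cLR^2\min\left\{\frac1T,\ \frac{\exp(cR^2/\eta^2)}{T^2}\right\}.$$

The convex hull contains all the points $v_t$ and $w_{t+1}$, so neither averaging nor selecting the best iterate helps.

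The proof rests on a lemma about arbitrary norm-based rules. For $\sigma\in(0,1)$, put
$$t_0=\sigma^{-2/3},\qquad \omega=\sigma^{7/6},\qquad \bar\alpha_t=\min\left\{t,\ \frac1{\sigma\sqrt t}\right\}.$$
Here $\bar\alpha_t$ is the stepsize one would choose for noise of level $\sigma$, and its two branches meet at $t_0$. Call a sequence $(n_t)$ *$\sigma$-admissible* if $\omega/2\le n_t\le2\sigma$ for all $t$ and $n_t\ge\sigma$ for $t\ge t_0$.

**Lemma 3.3.** *Let $H\ge2$ and $M=H^C$, with $C$ a sufficiently large absolute constant. Let $T\ge3$ and $T^{-1/2}\le\sigma\le(M\log T)^{-6}$. Suppose that a norm-based rule satisfies*
$$\bar\alpha_t/H\le\alpha_t\le H\bar\alpha_t\qquad(t\le T)\tag{3}$$
*on every $\sigma$-admissible sequence of norms. Then for every $\varepsilon\in[0,\sigma]$ there are a convex $M\sigma\sqrt T$-smooth function $\Phi$ and a starting point such that:*

1. *the first $T$ gradient norms of Algorithm 1 on $\Phi(y)+\varepsilon z$ are $\sigma$-admissible;*
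2. *a minimizer of $\Phi$ and the $y$-components of $x_1,\dots,x_{T+1}$ lie within $M\sqrt{\log T}$ of the starting value of $y$.*

*Proof sketch.* We prescribe the trajectory first and fit a function to it afterwards. In a *fast block* of coordinates, $x_t$ moves along a curve on the unit sphere that keeps entering new directions. The gradient is opposite to the tangent of this curve and has norm $\sigma$ for $t\ge t_0$. Momentum makes the query point $v_t$ move roughly in the direction $x_t$, which is orthogonal to the gradient. A large gradient therefore produces almost no decrease in value.

The gradient turns through a constant angle in about $\sqrt t$ steps, during which $v_t$ travels about $1/\sqrt t$. This is consistent with smoothness $\sigma\sqrt t$. The resulting data violate convexity slightly. We correct this with a *slow block*, which has one coordinate for each dyadic range of times. Each of these coordinates moves a bounded distance, which gives the radius $\sqrt{\log T}$. The full proof is in Appendix A. ∎

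**Remark 3.4.** Unprojected AcceleGrad is Algorithm 1 with $a_t=\min\{1,4/t\}$, $\alpha_t=\eta/(a_tb_t)$ and $b_t^2=b_0^2+\sum_{i\le t}\|g_i\|^2/a_i^2$. The proof of Theorem 3.2 applies to it unchanged. Moreover, for $T\le\exp(cR^2/\eta^2)$ the iterates in that proof stay within $R$ of $x_1$. Projecting onto a set that contains this ball does not affect the lower bound.

## 4 A barrier for all monotone norm-based stepsizes on $\mathbb R^d$

One might hope to avoid Theorem 3.2 by changing the weights or the power, or by using a maximum in place of the sum. The next theorem excludes all such changes at once.

**Theorem 4.1.** *Let $T\ge3$ and $T\ge(h\log T)^C$. Suppose that a rule satisfies Assumptions 1 and 2, and that it satisfies Assumption 3 or Assumption 3' for all $t\le T^2$. Then there is a convex $L$-smooth $F$ with*
$$L\le h^C,\qquad \|x_1-x^*\|\le h^C\sqrt{\log T},$$
*on which Algorithm 1 with exact gradients has*
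$$F(\bar x)-F^*\ge\frac1{h^C\,T}$$
*for every $\bar x$ in the convex hull of $x_1,\dots,x_{T+1}$.*

The proof, given in Appendix B, shows that adaptivity forces (3). Every admissible sequence of norms can be produced by a nonsmooth problem and by a noisy problem. We choose one such problem that penalizes long steps and another that penalizes short steps. Lemma 3.3 then produces admissible norms on a smooth, noiseless problem.

**Corollary 4.2.** *Suppose that a fixed rule meets the assumptions of Theorem 4.1 for all large $T$, with $h=T^{o(1)}$. Suppose also that its error on convex $L$-smooth problems is at most $\mathcal C(L,R)/T^p$ for some $p>1$. Then $\mathcal C$ is not bounded by a polynomial. If $h$ is polylogarithmic in $T$, then $\mathcal C(r,r)\ge\exp(r^{\beta})$ for some $\beta>0$ and all large $r$.*

*Proof.* Theorem 4.1 gives $\mathcal C(r,r)\ge T^{p-1}h^{-C}$ whenever $r\ge h^C\sqrt{\log T}$. For the first claim, take $r=T^{o(1)}$. For the second, take $\log T$ to be a small power of $r$. ∎

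## 5 A variant with gradient differences

We now show that the same scheme escapes the barrier if Assumption 1 is dropped. Accumulating differences is a known device (Kavis et al., 2019; Joulani et al., 2020), and we do not claim a new rate here. In Algorithm 2, take $\delta=1$ and replace the accumulator by
$$b_t^2=b_{t-1}^2+\frac{t^2}4\|g_t-g_{t-1}\|^2,\qquad g_0=0.\tag{4}$$

**Theorem 5.1.** *Let $F$ be convex, and put $\ell_T=\log(b_T/b_0)$ and $Z=R^2+\eta^2(1+\ell_T)^2$. Rule (4) has the following guarantees.*

1. *If $F$ is $G$-Lipschitz, then $\ell_T\le\log(1+GT^{3/2}/b_0)$ and*
$$F(w_{T+1})-F^*\lesssim\frac Z\eta\left(\frac{b_0}{T^2}+\frac G{\sqrt T}\right).$$
2. *If $F$ is $L$-smooth, then $\ell_T\lesssim\log\big(2+\frac{L(R^2+\eta^2)}{\eta b_0}\big)$ and*
$$F(v_T)-F^*\lesssim\frac Z{\eta T^2}\left(b_0+\frac{LZ}\eta\right).$$

*Part 1 also holds for Algorithm 2 with $\delta=1$.*

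The proof is in Appendix C. The last statement shows that the standard method satisfies Assumptions 1, 2 and 3 with polylogarithmic $h$, so the hypotheses of Theorem 4.1 can be met.

## 6 Conclusion and Future Work

Accelerated AdaGradNorm has a uniform $O(1/T^2)$ rate on $\mathbb R^d$, but in the worst case acceleration begins only after exponentially many iterations. A superpolynomial delay is shared by every monotone norm-based rule in this scheme that adapts to noise or nonsmoothness. Our hard functions have dimension up to $T+O(\log T)$, and we have not optimized the absolute constants. The worst-case rate in fixed dimension remains open, as does the power of norm-based rules that may decrease their accumulator.

## A Missing proofs from Section 3

### A.1 Technical lemmas

**Lemma A.1** (Taylor et al., 2017). *Given finitely many triples $(v_i,g_i,f_i)$, there is a convex $L$-smooth function with value $f_i$ and gradient $g_i$ at each $v_i$ if and only if, for all $i,j$,*
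$$f_i-f_j-\langle g_j,v_i-v_j\rangle\ge\frac{\|g_i-g_j\|^2}{2L}.$$

**Lemma A.2.** *In Algorithm 1, $v_t=\sum_{k\le t}\lambda_{t,k}x_k$ is a convex combination whose weights satisfy:*

1. *$\lambda_{t,k}\lesssim1/k$, and $\lambda_{s,k}\le\lambda_{t,k}$ for $k\le t\le s$;*
2. *$\sum_{k\le\lceil t/2\rceil}\lambda_{t,k}\gtrsim1$ for $t\ge10$.*

*Moreover,*
$$v_{t+1}-v_t=a_{t+1}(x_{t+1}-v_t)+(1-a_{t+1})a_t(x_{t+1}-x_t).\tag{5}$$

*Proof.* With $a_0=1$, unrolling the recursion gives $\lambda_{t,k}=a_{k-1}\prod_{i=k}^t(1-a_i)+a_t\mathbf 1_{k=t}$. This implies part 1. The sum in part 2 equals $\prod_{i=\lceil t/2\rceil}^t(1-a_i)$, which is bounded below because $a_i\le4/i$. Identity (5) follows from $w_{t+1}=v_t+a_t(x_{t+1}-x_t)$. ∎

### A.2 Proof of Lemma 3.3

In this subsection, $X\preceq Y$ means $X\le H^{C'}Y$ for an absolute constant $C'$. The exponent in $M$ is chosen last.

#### A.2.1 The construction

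Define $\Lambda=\sigma\sqrt T\ge1$ and
$$S_t=t\bar\alpha_t,\qquad G_t=\min\{\sigma,\omega^2t^2\},\qquad\gamma_t=\min\{\omega,1/S_t\},$$
$$\nu_t=\bar\alpha_tG_t,\qquad\rho_t=\min\{1,1/(t\nu_t)\},\qquad E_t=G_t\rho_t=\min\{G_t,1/S_t\}.$$
Each of these sequences changes by a bounded factor when $t$ does. Also $S_t\ge1$, the sequence $\gamma_t$ is nonincreasing, and $\nu_t\le\min\{\sigma^{1/3},t^{-1/2}\}$.

For $t\le t_0$ we have $G_t=\omega^2S_t$. For $t\ge t_0$ we have $G_t=\sigma$ and $1/S_t\le\omega$. Together with $S_t\le\sqrt T/\sigma$, these facts give
$$E_t=\gamma_t^2S_t\le\gamma_t,\qquad\nu_t\le\rho_t,\qquad G_t^2\le\Lambda E_t.\tag{6}$$

**Slow block.** There is one coordinate for each power of two $m\le T$, starting at $0$. Its gradient at time $t$ is
$$g_t^{(m)}=K\gamma_m\max\left\{0,\ 1-\frac t{4m}\right\}.$$
The number $K\ge1$ is a fixed power of $H$, chosen in Section A.2.4. We write $g_t^{\rm sl}$ for the vector of these entries.

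**Stepsizes.** The gradient in the fast block will have norm $G_t$. The rule will therefore see the norms
$$n_t=\big(G_t^2+\|g^{\rm sl}_t\|^2+\varepsilon^2\big)^{1/2}.$$
We check that these are admissible. The bound on $\sigma$ gives $\|g_t^{\rm sl}\|\le K\omega\sqrt{1+\log_2T}\le\sigma$, so $n_t\le2\sigma$. The coordinate with $m\le t<2m$ gives $\|g_t^{\rm sl}\|\ge\gamma_t/2$. If $t^2\le1/\omega$ then $\gamma_t=\omega$, and otherwise $G_t\ge\omega$. Finally, $n_t\ge G_t=\sigma$ for $t\ge t_0$.

Let $\alpha_1,\dots,\alpha_T$ be the outputs of the rule on $(n_t)$. They satisfy (3).

**Fast block.** Let $\Gamma(\theta)\in L^2(\mathbb R)$ be the function $r\mapsto(2/\pi)^{1/4}e^{-(r-\theta)^2}$. Then
$$\langle\Gamma(\varphi),\Gamma(\theta)\rangle=e^{-(\theta-\varphi)^2/2},\qquad\langle\Gamma'(\varphi),\Gamma(\theta)\rangle=\kappa(\theta-\varphi),\qquad\kappa(a):=ae^{-a^2/2}.$$
The norms of $\Gamma'$ and $\Gamma''$ are absolute constants.

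Put $d_t=\alpha_tG_t\le H\sigma^{1/3}\le1/2$. Set $\theta_1=0$ and $\theta_{t+1}=\theta_t+\zeta_t$, where $\zeta_t\in(0,1]$ solves $2-2e^{-\zeta_t^2/2}=d_t^2$. The ratio $c_t=\zeta_t/d_t$ lies in $[1,2]$ and equals $1+O(\zeta_t^2)$. By (3), $\nu_t\preceq\zeta_t\preceq\nu_t$. Define
$$x_t^{\rm fa}=\Gamma(\theta_t),\qquad u_t=\frac{\Gamma(\theta_{t+1})-\Gamma(\theta_t)}{d_t}=\frac{c_t}{\zeta_t}\int_{\theta_t}^{\theta_{t+1}}\Gamma'(\varphi)\,d\varphi,\qquad g_t^{\rm fa}=-G_tu_t.\tag{7}$$
Then $\|u_t\|=1$ and $x^{\rm fa}_{t+1}=x^{\rm fa}_t-\alpha_tg^{\rm fa}_t$. These vectors span a space of dimension at most $T+1$, which we take as the fast block.

**Function values.** Let $x_t,v_t$ be generated in both blocks by Algorithm 1 from $g_t=(g_t^{\rm sl},g_t^{\rm fa})$. Put $\bar g_\tau=(g_\tau+g_{\tau+1})/2$, and define
$$f_1=0,\qquad f_{\tau+1}=f_\tau+\langle\bar g_\tau,v_{\tau+1}-v_\tau\rangle.$$
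For distinct $s,t\le T$,
$$B(s,t):=f_s-f_t-\langle g_t,v_s-v_t\rangle=\pm\sum_\tau\langle\bar g_\tau-g_t,v_{\tau+1}-v_\tau\rangle.\tag{8}$$
Here and below, $\pm$ is the sign of $s-t$, and $\sum_\tau$ runs over $\min\{s,t\}\le\tau<\max\{s,t\}$. Both $f$ and $B$ split as sums over the two blocks.

We measure the contributions of the blocks against
$$W(s,t)=\sum_\tau\frac{E_\tau}\tau\min\left\{1,\frac{|t-\tau-1/2|}\tau\right\}.$$
Call $(s,t)$ *near* if $t/2\le s\le2t$, and *far* otherwise. Since $E_\tau$ varies by a bounded factor on each dyadic range,
$$W(s,t)\gtrsim E_t\frac{(s-t)^2}{t^2}\ \text{ for near pairs},\qquad W(s,t)\gtrsim\sum_\tau\frac{E_\tau}\tau\gtrsim E_s+E_t\ \text{ for far pairs}.\tag{9}$$

#### A.2.2 The slow block

**Lemma A.3.** *With constants independent of $K$, we have $B^{\rm sl}(s,t)\succeq K^2W(s,t)$ and $B^{\rm sl}(s,t)\succeq\|g_s^{\rm sl}-g_t^{\rm sl}\|^2$.*

*Proof.* Fix a coordinate $m$ and omit its superscript. Both $g_t$ and $x_t$ are nonincreasing. By (5),
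$$v_\tau-v_{\tau+1}\ge a_{\tau+1}(v_\tau-x_{\tau+1})\ge0.$$
Thus every term of (8), taken with its sign, is nonnegative.

For $10\le\tau<4m$, Lemma A.2 gives
$$v_\tau-x_{\tau+1}\gtrsim\sum_{k=\lceil\tau/2\rceil}^\tau\alpha_kK\gamma_m\left(1-\frac k{\tau+1}\right)\succeq K\gamma_m\tau\bar\alpha_\tau.$$
For $\tau<\min\{10,4m\}$, the same final bound follows from $v_\tau-x_{\tau+1}\ge\alpha_\tau g_\tau$. Hence
$$v_\tau-v_{\tau+1}\succeq K\gamma_m\bar\alpha_\tau\qquad(\tau<4m).\tag{10}$$

For each $\tau$ in (8), consider the coordinate with $m\le\tau<2m$. In that coordinate,
$$|\bar g_\tau-g_t|\gtrsim K\gamma_m\min\{1,|t-\tau-1/2|/\tau\}.$$
Multiplying by (10) and using $\gamma_m^2\bar\alpha_\tau\ge E_\tau/\tau$ proves the first claim.

For the second claim, take any coordinate $m$. For $\tau<4m$,
$$g_\tau-g_{\tau+1}=\frac{K\gamma_m}{4m}\le K\gamma_m\bar\alpha_\tau\preceq v_\tau-v_{\tau+1},$$
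and $g_\tau-g_{\tau+1}=0$ afterwards. The piecewise linear function through the points $(v_t,g_t)$, extended by constants, is therefore nondecreasing with Lipschitz constant $\preceq1$. Its antiderivative is convex and smooth, and has increments $\bar g_\tau(v_{\tau+1}-v_\tau)$. Apply Lemma A.1 to it and sum over $m$. ∎

#### A.2.3 The fast block

All vectors in this part belong to the fast block, and none depends on $K$. By (7) and $\|x_t\|=1$,
$$\langle u_t,x_k\rangle\le0\ \ (k\le t),\qquad\langle u_t,x_k\rangle\ge0\ \ (k>t),\qquad\langle u_t,x_{t+1}\rangle=-\langle u_t,x_t\rangle=\frac{d_t}2.\tag{11}$$

**Lemma A.4.** *If $\tau\le4i$ and $\varphi\in[\theta_i,\theta_{i+1}]$, then*
$$|\langle\Gamma'(\varphi),v_\tau\rangle|+|\langle\Gamma''(\varphi),v_\tau\rangle|\preceq\rho_i.$$
*In particular, $|\langle u_i,v_\tau\rangle|\preceq\rho_i$.*

*Proof.* Since $|\kappa(a)|+|\kappa'(a)|\lesssim e^{-|a|}$, it suffices to bound $\sum_k\lambda_{\tau,k}e^{-|\theta_k-\varphi|}$. This sum is at most $1$.

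For $k\le i/2$ we have $\varphi-\theta_k\succeq i\nu_i$, so these indices contribute $\preceq1/(i\nu_i)$. For $i/2<k\le\tau$, the weights are $\lesssim1/i$ and consecutive $\theta_k$ are $\succeq\nu_i$ apart. A geometric series bounds their contribution by $\preceq(1+1/\nu_i)/i\le2/(i\nu_i)$. ∎

Combining (5), (11), Lemma A.4 and $\nu_\tau\le\rho_\tau$, we obtain
$$|\langle u_i,v_{\tau+1}-v_\tau\rangle|\preceq\rho_\tau/\tau\qquad(i=\tau,\tau+1).\tag{12}$$

**Lemma A.5.** *There is $M_1\preceq1$ such that, for all distinct $s,t\le T$,*
$$B^{\rm fa}(s,t)\ge\frac{\|g^{\rm fa}_s-g^{\rm fa}_t\|^2}{M_1\Lambda}-M_1W(s,t).$$

*Proof.* **Far pairs.** By (12) and (9), $|f_s-f_t|\preceq\sum_\tau E_\tau/\tau\lesssim W(s,t)$. If $s<t$, Lemma A.4 gives $|\langle g_t,v_s-v_t\rangle|\preceq E_t\lesssim W(s,t)$. If $s>t$, then (11) and Lemma A.2 give
$$\langle u_t,v_s\rangle\ge\sum_{k\le t}\lambda_{s,k}\langle u_t,x_k\rangle\ge\sum_{k\le t}\lambda_{t,k}\langle u_t,x_k\rangle=\langle u_t,v_t\rangle,$$
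so $\langle g_t,v_s-v_t\rangle\le0$. In both cases $-B^{\rm fa}(s,t)\preceq W(s,t)$. By (6) and (9), we also have $\|g_s-g_t\|^2\le2\Lambda(E_s+E_t)\lesssim\Lambda W(s,t)$. This proves the claim for far pairs.

**Near pairs.** Put $\ell=|s-t|$, $q=\min\{1,\ell\nu_t\}$ and $\bar u_\tau=(u_\tau+u_{\tau+1})/2$. For $i$ between $s$ and $t$,
$$|G_i-G_t|\lesssim G_t\frac\ell t,\qquad\|u_i-u_t\|\preceq q,\qquad|\langle u_i-u_t,v_\tau\rangle|\preceq\rho_tq.\tag{13}$$
The first bound is immediate from the definition of $G_t$. For the others, use the integral in (7). All angles involved lie in an interval of length $\preceq\ell\nu_t$, and $|c_i-c_t|\preceq\nu_t^2\le q$. The second bound follows from the boundedness of $\Gamma'$ and $\Gamma''$. The third follows in the same way from Lemma A.4.

Insert $g_i-g_t=G_t(u_t-u_i)-(G_i-G_t)u_i$, for $i=\tau,\tau+1$, into (8). By (12) and (13), the second summand contributes $\preceq E_t\ell^2/t^2$ in absolute value.

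In the first summand, expand $v_{\tau+1}-v_\tau$ by (5). By (13), the terms containing $v_\tau$ and $x_{\tau+1}-x_\tau$ contribute, in absolute value,
$$\preceq G_t\,\ell\,\frac{q(\rho_t+\nu_t)}t\lesssim E_t\,q\,\frac\ell t.$$
What remains is
$$G_t\sum_\tau a_{\tau+1}J_\tau,\qquad J_\tau=\pm\langle u_t-\bar u_\tau,x_{\tau+1}\rangle.$$

Let $z_\tau=\theta_{\tau+1}-\theta_t$ if $s>t$, and $z_\tau=\theta_{t+1}-\theta_{\tau+1}$ if $s<t$. In both cases $z_\tau\ge\zeta_t$. By (11),
$$\pm\langle\bar u_\tau,x_{\tau+1}\rangle=\pm\frac{d_\tau-d_{\tau+1}}4\le\frac{z_\tau}4.$$
We distinguish two kinds of indices.

- If $z_\tau\le1$, we use (7) and the bound $\kappa(a)\ge e^{-1/2}a$ on $[0,1]$. They give $\pm\langle u_t,x_{\tau+1}\rangle\ge e^{-1/2}(z_\tau-\zeta_t/2)\ge0.3z_\tau$. Hence $J_\tau\ge z_\tau/20$.
- If $z_\tau>1$, then $q\succeq1$, because $z_\tau\preceq\ell\nu_t$. By (11), $\pm\langle u_t,x_{\tau+1}\rangle\ge0$, so $-J_\tau\preceq\nu_t\preceq\rho_tq$. The total loss from these indices is again $\preceq E_tq\ell/t$.

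Number the indices $\tau$ outward from $t$. The $j$-th one satisfies $j\nu_t\preceq z_\tau\preceq j\nu_t$, and the first has $z_\tau=\zeta_t\le1$. The number of indices with $z_\tau\le1$ is therefore $\succeq\min\{\ell,1/\nu_t\}=q/\nu_t$. Their total contribution is $\succeq G_tq^2/(t\nu_t)\ge E_tq^2$.

Altogether, for some $1\le M_0\preceq1$,
$$B^{\rm fa}(s,t)\ge E_t\left(\frac{q^2}{M_0}-M_0q\frac\ell t-M_0\frac{\ell^2}{t^2}\right)\ge\frac{E_tq^2}{2M_0}-2M_0^3E_t\frac{\ell^2}{t^2}.$$
Finally, (13) and (6) give $\|g_s-g_t\|^2\preceq\Lambda E_t(q^2+\ell^2/t^2)$. The claim follows from (9). ∎

#### A.2.4 Interpolation

By Lemma A.3, we can choose $K\preceq1$ so that $B^{\rm sl}\ge2M_1W$. Half of $B^{\rm sl}$ then covers the negative term in Lemma A.5, and the other half controls the slow gradients. Thus, for some $L_1$ with $\Lambda\le L_1\preceq\Lambda$,
$$B(s,t)\ge\frac{\|g_s-g_t\|^2}{2L_1}\qquad(s,t\le T).\tag{14}$$

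It remains to add a minimizer. Let $P_t=\sum_mg_t^{(m)}$. This sequence is nonincreasing, and $P_t\ge\gamma_t/2$. All slow entries are at most $1$, so (6) gives $\|g_t\|^2\le3\Lambda P_t$.

The slow part of $\langle g_T,v_t-v_T\rangle$ is nonnegative. By Lemma A.4, its fast part is at least $-M_2E_T$ for some $M_2\preceq1$. Set
$$f_*=f_T-M_2E_T-\frac{\|g_T\|^2}{2L_1},\qquad v_*=v_T-r\mathbf 1,\qquad g_*=0,$$
where $\mathbf 1$ is the all-ones vector of the slow block. By (14),
$$f_t-f_*\ge B(t,T)+\frac{\|g_T\|^2}{2L_1}\ge\frac{\|g_t\|^2}{4L_1}.$$
Since $f_T-f_*\preceq P_T\le P_t$, we can choose $r\preceq1$ so that, for every $t$,
$$f_*-f_t-\langle g_t,v_*-v_t\rangle=B(T,t)-(f_T-f_*)+rP_t\ge\frac{\|g_t\|^2}{4L_1}.$$

Lemma A.1 now yields a convex $2L_1$-smooth $\Phi$ with $\nabla\Phi(v_t)=g_t$ and minimizer $v_*$. By induction on $t$, the run on $\Phi(y)+\varepsilon z$ sees the norms $n_t$ and follows the prescribed trajectory.

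In the fast block, all iterates and $v_*$ lie in the unit ball. Slow coordinate $m$ moves by at most $K\gamma_m\sum_{k<4m}H\bar\alpha_k\preceq\gamma_mS_m\le1$. There are at most $1+\log_2T$ slow coordinates. Hence the iterates and $v_*$ are within distance $\preceq\sqrt{\log T}$ of the start. This proves Lemma 3.3. ∎

### A.3 Proof of Theorem 3.2

Measure $x$ in units of $\eta$ and $F$ in units of $\eta b_0$. This reduces the problem to $\eta=b_0=1$, with $L$ replaced by $\eta L/b_0$ and $R$ by $R/\eta$.

On every $\sigma$-admissible sequence, $b_t^2\asymp1+\sigma^2t^3$. Indeed, both sides are of order one for $t\le2t_0$, and for larger $t$ the indices in $[t/2,t]$ give the lower bound. Thus (3) holds with an absolute constant $H$, and $M$ is absolute as well.

Assume $L\ge M$, and put
$$N=\min\left\{T,\left\lfloor e^{R^2/(4M^2)}\right\rfloor\right\},\qquad\sigma=\frac L{M\sqrt N},\qquad\varepsilon=\frac{R\sigma N^{3/2}}{12HT^2}.$$
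Since $T\ge R^2$, we have $\varepsilon\le\sigma$, and $N\to\infty$ as $R\to\infty$. For $R\ge R_0$, Lemma 3.3 therefore applies with horizon $N$. It gives an $L$-smooth $\Phi$ with a minimizer within $R/2$ of the start.

Run the algorithm for $T$ steps on $\Phi(y)+\varepsilon z$, starting from $z=R/2$. Using (3) up to time $N$, and the monotonicity of $\alpha_t/t$ afterwards,
$$\sum_{t=1}^T\alpha_t\le\frac{2H\sqrt N}\sigma+\frac{HT^2}{\sigma N^{3/2}}\le\frac{3HT^2}{\sigma N^{3/2}}=\frac R{4\varepsilon}.$$
Hence $z\ge R/4\ge\varepsilon$ throughout, and the run is identical on $F(y,z)=\Phi(y)+\phi_\varepsilon(z)$. This function is convex and $L$-smooth, with a minimizer within $R$ of $x_1$. Every $\bar x$ in the convex hull of the iterates satisfies
$$F(\bar x)-F^*\ge\frac{\varepsilon R}8=\frac{LR^2N}{96HM\,T^2}.\qquad∎$$

## B Missing proofs from Section 4

We prove Theorem 4.1. Put $\sigma=T^{-1/2}$. Fix a $\sigma$-admissible sequence $n_1,\dots,n_T$, extend it by $n_t=\sigma$, and let $\alpha_t$ be the outputs of the rule on it. We first establish (3) with $H\lesssim h^7$.

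### B.1 Test problems

Fix $t\le T^2$, and take coordinates $y_1,\dots,y_t$ that start at $0$, with unit vectors $e_1,\dots,e_t$. Let $\Psi$ be a sum of Huber functions of distinct coordinates, possibly including one further coordinate $z$. Feed Algorithm 1 the vectors
$$g_k=\nabla\Psi(v_k)+m_ke_k,\qquad m_k=\big(n_k^2-\|\nabla\Psi(v_k)\|^2\big)^{1/2}\qquad(k\le t).$$
In both applications below, $m_k$ is well defined, $\Psi$ is $\sigma$-Lipschitz, and every $y_k$ stays nonpositive. Since $y_k=0$ at $v_k$, the two summands of $g_k$ are orthogonal. Thus $\|g_k\|=n_k$, and the stepsizes are exactly $\alpha_k$.

This run has two interpretations.

- It is a subgradient run on the convex $3\sigma$-Lipschitz function $\Psi+\max\{0,\max_km_ky_k\}$, which is minimized at the origin.
- Up to reflections of the coordinates, it is the run on $\Psi$ with independent noise $\xi_k=\pm m_ke_k$. These reflections preserve the gradient norms and the value of $\Psi$.

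If the start is within distance $1$ of the origin, either Assumption 3 or Assumption 3' therefore implies
$$\Psi(w_{t+1})\le h\left(\frac1{t^2}+\frac{3\sigma}{\sqrt t}\right)\le\frac{4h\sigma}{\sqrt t}\qquad(t\ge t_0).\tag{15}$$

### B.2 Upper bound on the stepsizes

For $t<\max\{2t_0,20\}$, Assumption 2 gives $\alpha_t\le ht\lesssim h\bar\alpha_t$. For larger $t$, take
$$\Psi=\sum_{t/2\le k\le t}\phi_\lambda(y_k),\qquad\lambda=\frac\sigma{8t}.$$
For $k<t/2$ we have $\nabla\Psi(v_k)=0$. For $k\ge t/2$ we have $n_k\ge\sigma$ and $\|\nabla\Psi\|\le\sigma/8$, so $m_k\ge\sigma/2$.

A coordinate $k<t/2$ moves only once, in the negative direction. A coordinate $k\ge t/2$ moves to $-\alpha_km_k$ at step $k$. Since $\alpha_j\le2\alpha_k$ for $k\le j\le t$, its later movement is at most $2\lambda t\alpha_k=\alpha_k\sigma/4$. It is therefore at most $-\alpha_k\sigma/4\le-\alpha_t\sigma/8$ in each of $x_{k+1},\dots,x_{t+1}$.

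For $k\le3t/4$, these points have total weight $1-\prod_{i=k}^t(1-a_i)\ge1/4$ in $w_{t+1}$. So $\gtrsim t$ of the coordinates appearing in $\Psi$ have magnitude at least $\alpha_t\sigma/32$ at $w_{t+1}$.

If $\alpha_t\ge4/t$, this magnitude is at least $\lambda$, so $\Psi(w_{t+1})\gtrsim\alpha_t\sigma^2$ and we apply (15). Otherwise $\alpha_t<4/t\le4\bar\alpha_t$. In all cases,
$$\alpha_t\lesssim h\bar\alpha_t.\tag{16}$$

### B.3 Lower bound on the stepsizes

For $t_0\le t\le T^2$, take $\Psi=\phi_\lambda(z)$ with $\lambda=17h\sigma/\sqrt t$, starting from $z=1$. The assumption on $T$ gives $\lambda\le17h\sigma^{4/3}\le\omega/2$, so every $m_k$ is well defined.

If $\lambda\sum_{k\le t}\alpha_k\le1/2$, then $z\ge1/2$ throughout and $\Psi(w_{t+1})\ge\lambda/4$. This contradicts (15). Hence
$$\sum_{k\le t}\alpha_k\ge\frac{\sqrt t}{34h\sigma}.\tag{17}$$

Let $t_0\le j\le T$, and apply (17) with $t=Pj$, where $P=\lceil C_1h^4\rceil\le T$. By (16), $\sum_{k\le j}\alpha_k\lesssim h\sqrt j/\sigma$. For a large absolute $C_1$, this is at most half the right side of (17). By monotonicity,
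$$P^2j\,\alpha_j\ge\sum_{j<k\le Pj}\alpha_k\ge\frac{\sqrt{Pj}}{68h\sigma}.$$
Thus $\alpha_j\gtrsim\bar\alpha_j/h^7$. For $j<t_0$, the same bound follows from $\alpha_j/j\ge\alpha_{\lceil t_0\rceil}/\lceil t_0\rceil$. This establishes (3).

### B.4 Proof of Theorem 4.1

We have $H\lesssim h^7$, so $M\le h^{O(1)}$. The assumption $T\ge(h\log T)^C$ then gives $\sigma\le(M\log T)^{-6}$. Apply Lemma 3.3 with $\varepsilon=1/(4HT)$, and start from $z=1$.

Since $\sum_{t\le T}\alpha_t\le2H\sqrt T/\sigma=2HT$, the run on $\Phi(y)+\varepsilon z$ keeps $z\ge1/2$. It therefore coincides with the run on $F(y,z)=\Phi(y)+\phi_\varepsilon(z)$. This function is convex and $M$-smooth, with a minimizer within $1+M\sqrt{\log T}$ of the start. Its gap on the convex hull of the iterates is at least $\varepsilon/4=1/(16HT)$. ∎

## C Missing proofs from Section 5

We prove Theorem 5.1 by viewing acceleration as optimistic averaging (Cutkosky, 2019; Joulani et al., 2020). As in Liu et al. (2023), we divide by $b_t$ before summing.

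Put $A_t=t(t+1)/2$, $p_t=\alpha_tg_t$, $p_0=0$, $\beta_t=(t-1)/t$ and $f_t=F(v_t)-F^*$. For $t\ge2$, let
$$D_t=F(v_{t-1})-F(v_t)-\langle g_t,v_{t-1}-v_t\rangle\ge0.$$
Identity (5) becomes $A_tv_t-A_{t-1}v_{t-1}=t(x_t-\beta_tp_{t-1})$. Convexity then gives
$$A_tf_t-A_{t-1}f_{t-1}+A_{t-1}D_t\le t\langle g_t,x_t-\beta_tp_{t-1}-x^*\rangle.$$
Multiply by $\eta/b_t$ and sum. With $Q_t=\|p_t\|^2-2\beta_t\langle p_t,p_{t-1}\rangle$, we obtain
$$\frac{\eta A_Tf_T}{b_T}+\eta\sum_{t=2}^T\frac{A_{t-1}D_t}{b_t}+\|x_{T+1}-x^*\|^2\le R^2+\sum_{t=1}^TQ_t.\tag{18}$$

We show that the right side is $\lesssim Z$ for both rules. Let $\chi_t=1-b_{t-1}^2/b_t^2$, so that $\sum_t\chi_t\le2\ell_T$. Let $X=\max_{t\le T+1}\|x_t-x^*\|$.

For Algorithm 2 with $\delta=1$, we have $\|p_t\|^2=\eta^2\chi_t$. Every partial sum of the $Q_t$ is therefore at most $6\eta^2\ell_T$.

For rule (4), write $p_t=r_t+\mu_tp_{t-1}$, where $r_t=\alpha_t(g_t-g_{t-1})$ and $\mu_t=b_{t-1}/(\beta_tb_t)$ for $t\ge2$. Here $p_1=r_1$ and $\|r_t\|^2=\eta^2\chi_t$. The first three $Q_t$ are $\lesssim\eta^2$. For $t\ge4$,
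$$Q_t=\|r_t\|^2+2(\mu_t-\beta_t)\langle r_t,p_{t-1}\rangle-\mu_t(2\beta_t-\mu_t)\|p_{t-1}\|^2,$$
with $2\beta_t-\mu_t\ge1/6$ and $|\mu_t-\beta_t|\le1$.

If $b_t\le2b_{t-1}$, then $\mu_t\ge1/2$, and completing the square gives $Q_t\lesssim\eta^2\chi_t$. Otherwise $\chi_t\ge3/4$, and $\|p_{t-1}\|\le2X$ gives $Q_t\lesssim(\eta^2+\eta X)\chi_t$. Every partial sum is thus $\lesssim(\eta^2+\eta X)(1+\ell_T)$.

For either rule, applying (18) at all earlier horizons and solving for $X$ gives $X^2\lesssim Z$. The right side of (18) is then $\lesssim Z$, and
$$f_T\lesssim\frac{b_TZ}{\eta T^2}.\tag{19}$$

If $F$ is $G$-Lipschitz, both rules have $b_T\le b_0+GT^{3/2}$. Moreover, $F(w_{T+1})-F(v_T)\le2Ga_TX\lesssim GZ/(\eta T)$. With (19), this proves part 1.

If $F$ is $L$-smooth, then $D_t\ge\|g_t-g_{t-1}\|^2/(2L)$. For rule (4),
$$\sum_{t=2}^T\frac{A_{t-1}D_t}{b_t}\ge\frac1{2L}\sum_{t=2}^T\frac{b_t^2-b_{t-1}^2}{b_t}\ge\frac{b_T-b_1}{2L}.$$
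Together with (18) and $b_1\le b_0+LR/2$, this gives $b_T\lesssim b_0+LZ/\eta$. Consequently
$$e^{\ell_T}\lesssim1+\frac{L(R^2+\eta^2)}{\eta b_0}(1+\ell_T)^2,$$
which implies the stated bound on $\ell_T$. Substituting the bound on $b_T$ into (19) proves part 2. ∎
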